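\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}[lemma]{Induction Hypothesis}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sn}[1]{|#1|_{\star}}
\newcommand{\nn}[1]{|#1|_{\mathrm{n}}}
\newcommand{\off}{\mathrm{off}}

\title{Towards Understanding How Many Kernels\\ Mask-Reconstruction Pretraining Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
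\maketitle

\begin{abstract}
\citet{pan} showed that mask-reconstruction pretraining (MRP) captures all $2k$ features of $k$-class multi-view data, under both a masked autoencoder (MAE) and a Teacher-Student framework. Their theorem uses at least $k\,\polylog(k)$ kernels, because each feature must find its winning kernels at initialization. We prove that the MAE needs no overparameterization. From a polynomially small random initialization, exactly $2k$ kernels capture all $2k$ features with high probability, and this width is optimal. Each feature is recovered by a single kernel in Euclidean norm, and the exponent of the smoothed ReLU may be any $q\geq2$, where $q\geq4$ was required before. The proof shows that pretraining computes a greedy matching between kernels and features, and that noise on single-view data completes this matching. In contrast, the Teacher-Student framework needs at least $(1-o(1))2k\ln k$ kernels. Finally, the narrow MAE encoder retains the downstream guarantee: one fine-tuning step on $k\,\polylog(k)$ labels gives test error $e^{-\Omega(\log^2k)}$.
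\end{abstract}

\section{Introduction}

Mask-reconstruction pretraining (MRP) trains an encoder without labels by hiding some patches of its input. The target may be the pixels, as in MAE \citep{he}, or the output of a teacher network, as in data2vec \citep{baevski}. \citet{pan} explained its downstream benefit on the multi-view data of \citet{azl}, where each of $k$ classes has two features. Supervised training keeps about one feature per class, whereas their main theorem states that MRP captures both.

That theorem rests on a lottery ticket argument. With $km$ kernels and $m\geq\polylog(k)$, each feature has a few kernels that are unusually well correlated with it at initialization, and one of them wins. The conclusion is a correlation of at least $1/\polylog(k)$. This leaves two questions. Are the extra kernels necessary? And do the kernels recover the features, or merely correlate with them?

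\medskip\noindent\textbf{Contributions.} We answer both questions in the same data model and for the same networks.

First, we improve the MAE part of the theorem to the optimal width. Every width from $2k$ to $\poly(k)$ works, each feature is recovered by exactly one kernel, and all other kernels stay near zero (Theorem~\ref{thm:main}). The result holds for every $q\geq2$ and tolerates patch noise of constant norm. Its price is a smaller, though still polynomial, initialization scale. We also identify which kernel learns which feature (Theorem~\ref{thm:greedy}), and deduce that at width $2k$ the patch noise is needed for success (Corollary~\ref{cor:noise}).

Second, we show that the Teacher-Student part admits no such improvement: it needs $(1-o(1))2k\ln k$ kernels for every choice of hyperparameters (Theorem~\ref{thm:ts}). This separates the two frameworks.

Third, we show that the MAE encoder of width $2k$ suffices for downstream classification on both multi-view and single-view data (Theorem~\ref{thm:down}).

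\section{Related Works}

\textbf{MRP analysis.} The closest work is \citet{pan}, whose setting we adopt. We know of no later result that lowers its width. \citet{zhang} relate masked reconstruction to contrastive learning. \citet{huang} analyze the attention patterns that it produces in a transformer. \citet{moreira} prove that a linear masked autoencoder with one hidden unit can recover a direction that PCA misses. For tied autoencoders without masking, \citet{nguyen} prove convergence from a start near the dictionary. These works address questions other than the number of randomly initialized kernels needed to collect many features.

\medskip\noindent\textbf{Feature learning from small initialization.} Several ideas that we use come from supervised learning and tensor decomposition. \citet{ge} analyze implicit deflation, in which a learned component stops attracting other neurons. \citet{ren} show that SGD assigns student neurons to $K$ orthogonal teacher neurons by greedy selection, using polynomial gaps between escape times. Their theorem concerns Gaussian inputs and even activations, and assumes width at least of order $K\log K$. \citet{yarotsky} obtain greedy matching as the vanishing-initialization limit of gradient flow for diagonal tensors. \citet{simsek} show by a coupon collector argument that independently trained neurons need a logarithmic factor of overparameterization, and Theorem~\ref{thm:ts} applies that argument to MRP.

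The greedy picture is thus not new. Our contribution is to prove it for a nonhomogeneous autoencoder on finite data whose noise affects the early dynamics at leading order, and to show that this noise removes the need for spare kernels.

\section{Problem Setup}

We describe the data and then the training procedures. Asymptotic notation refers to $k\to\infty$, and $\tilde O$ hides polylogarithmic factors. We write $K=2k$, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$.

\subsection{Multi-View Data Distribution}

The features $v_1,\dots,v_K\in\R^d$ are orthonormal, and each class owns two of them. An input $X=(x_1,\dots,x_P)$ has $P$ patches in $\R^d$. Let $C_p$ be a constant positive integer, let $1\leq\bar s\leq\polylog(k)$, let $\mu,\nu\in[0,1]$, and let $\gamma\geq0$.

\begin{definition}[Multi-view data; \citealp{azl,pan}]\label{def:data}
A pair $(X,y)\sim\calD$ has a uniform label $y\in[k]$, and $X$ is built as follows.
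\begin{enumerate}
\item[1)] With probability $1-\mu$, both features of class $y$ are \emph{major}. Otherwise the sample is single-view: a uniformly chosen one is major and the other is \emph{weak}. Each feature of another class appears independently with probability $\bar s/k$, and is then \emph{minor}.
\item[2)] Each appearing feature $v$ occupies its own $C_p$ patches with a common random strength $z$. The total $C_pz$ lies in $[1,O(1)]$ for a major feature, in $[\Omega(1),0.4]$ for a minor one, and in $[k^{-0.01},O(k^{-0.01})]$ for a weak one. These patches are $x_p=zv+\alpha_p+\xi_p$ with $\xi_p\sim\calN(0,\nu^2I/d)$.
\item[3)] The remaining patches are $x_p=\alpha_p+\xi_p$ with $\xi_p\sim\calN(0,\gamma^2k^2I/d)$.
\end{enumerate}
The feature noise is $\alpha_p=\sum_j\alpha_{p,j}v_j$ with $\alpha_{p,j}\in[0,\gamma]$. The $\xi_p$ are drawn independently, after all other choices.
\end{definition}

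\citet{pan} take $\nu=1/\polylog(k)$ and $\mu=1/\poly(k)$. We read their uniform spread of a feature over its patches as equal strengths, and we omit their other conditions on the strengths. Fix constants $0<z_1\leq z_2<z_3\leq z_4$ such that minor strengths lie in $[z_1,z_2]$ and major strengths in $[z_3,z_4]$, with $z_2=0.4/C_p$ and $z_3=1/C_p$. For large $k$, weak strengths are below $z_1$.

\subsection{Mask-Reconstruction Pretraining Framework}

\textbf{Network architecture.} The encoder has $M$ kernels $w_r\in\R^d$ and outputs $h(X)\in\R^M$, where $h_r(X)=\sum_p\phi(\ip{w_r}{x_p})$. The smoothed ReLU $\phi$ with exponent $q$ and threshold $\varrho$ is
\[
\phi(s)=\kappa s_+^q\quad(s\leq\varrho),\qquad \phi(s)=s-(1-1/q)\varrho\quad(s\geq\varrho),\qquad \kappa=1/(q\varrho^{q-1}).
\]

\noindent\textbf{Pretraining under MAE.} Each patch $x$ is multiplied by an independent mask $m\sim\mathrm{Bernoulli}(\theta)$. The decoder shares the weights of the encoder and has gain $1/\theta$. With $\hat x=\theta^{-1}\sum_r\phi(\ip{w_r}{x})w_r$, the loss of \citet{pan} on $N$ samples is
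\[
\mathcal L=\frac1{2N}\sum_x\E_m\|x-m\hat x\|^2=\frac{\theta}{2N}\sum_x\|x-\hat x\|^2+\text{const},
\]
where the sums run over all $NP$ patches. For $\chi\in\{0,1\}$ we study the update $w_r^{(t+1)}=w_r^{(t)}+\eta G_r^{(t)}$, where
\begin{equation}\label{eq:update}
G_r=\frac1N\sum_x\Big[\phi(\ip{w_r}{x})(x-\hat x)+\phi'(\ip{w_r}{x})\Big(\chi\ip{w_r}{x-\hat x}x+(1-\chi)\ip{w_r}{x}(x-\hat x)\Big)\Big].
\end{equation}
The case $\chi=1$ is gradient descent on $\mathcal L$. The case $\chi=0$ is the expression that \citet{pan} use for the gradient in their MAE analysis. The two agree when $\hat x$ is parallel to $x$, but not in general, so we treat both.

\medskip\noindent\textbf{Pretraining under Teacher-Student.} Here the student output $h_r/\theta$ on the masked input is regressed on the $r$-th output of a teacher that sees the full input. The $r$-th teacher kernel is a prescribed multiple of $w_r^{(t)}$. The squared errors are summed over $r$, and the student takes gradient steps on their expectation over the mask.

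\medskip\noindent\textbf{Fine-tuning.} The classifier is $F_i(X)=\ip{\mathbf u_i}{h(X)}$ for $i\in[k]$. It starts from the pretrained kernels and $\mathbf u_i=0$. Both layers take simultaneous gradient steps on the average cross-entropy of $N_2$ fresh labeled samples, with step size $\eta_2$ for the $\mathbf u_i$.

\section{Main Results}

We first describe what pretraining learns and then turn to classification.

\subsection{Feature Learning Process of Pretraining}

\begin{assum}\label{as:main}
The integer $q\geq2$ and the numbers $\theta\in(0,1)$ and $c\geq1$ are constants.
(1) The pretraining set has $N\leq e^k$ independent samples from $\calD$, with $P\leq k^c$.
(2) The network satisfies $2k\leq M\leq k^c$ and $k^{-c}\leq\varrho\leq z_1\sqrt{\theta/(32q)}$.
(3) The kernels are initialized independently from $\calN(0,\sigma_0^2I)$. If $\chi=1$, then $\sigma_0\leq1/d$.
\end{assum}

Our error bounds are in terms of
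\[
\eps_0=\sigma_0+\gamma+N^{-1/2}+d^{-1/2}.
\]

\begin{thm}[All features at the optimal width]\label{thm:main}
Suppose Assumption~\ref{as:main} holds, $\mu\geq k^{-c}$ and $\nu\geq k^{-0.005}$. For all constants $a\geq1$ and $b\geq c+q+2$, there is a constant $C\geq2c+2$ with the following property. Let $k$ be large, $\eps_0\leq k^{-2C}$ and $\eta\leq k^{-C}$, and run \eqref{eq:update} for $T=\lfloor k^b/(\eta\sigma_0^{q-1})\rfloor$ steps.

With probability at least $1-k^{-a}$, there are a matching $\calM\subset[M]\times[K]$ that covers every feature, and numbers $\Lambda_j\in[\sqrt\theta,\sqrt\theta+3\varrho/z_1]$, for which the following hold. Put $w_r^*=\Lambda_jv_j$ if $(r,j)\in\calM$, and $w_r^*=0$ if $r$ is unmatched.
\begin{enumerate}
\item[(a)] For either value of $\chi$, $|\ip{w_r^{(T)}-w_r^*}{v_j}|\leq k^C\eps_0$ for all $r\in[M]$ and $j\in[K]$.
\item[(b)] For gradient descent $(\chi=1)$, $\|w_r^{(T)}-w_r^*\|\leq k^C\eps_0$ for all $r\in[M]$.
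\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The error $k^C\eps_0$ is at most $k^{-C}$, and all parameters, including $T$, may be polynomial in $k$. No matching covers $2k$ features with fewer than $2k$ kernels, so the width cannot be lowered even by one.

\medskip\noindent\textbf{Comparison with \citet{pan}.} The conditions on $\mu$, $\nu$ and $\varrho$ include their choices. Relative to the MAE part of their Theorem~1, the width drops from $k\,\polylog(k)$ to $2k$, and $q\geq4$ becomes $q\geq2$. A correlation in $[1/\polylog(k),\tilde O(1)]$ becomes $\sqrt\theta+o(1)$, attained by a unique kernel, and part (b) adds recovery of the whole vector.

There is a cost. Their conditions on $\gamma$, $N$ and $d$ give $\eps_0=O(\sigma_0)$, so we need $\sigma_0$ below a sufficiently large inverse power of $k$. We do not cover the endpoint $\sigma_0\asymp k^{-1/2}$ that they allow, and we have not optimized $C$. Our bound on the off-feature correlations is then $\poly(k)\sigma_0$, where theirs is $\tilde O(\sigma_0)$.

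\medskip\noindent\textbf{Which kernel learns which feature.} Let $\lambda_j(B)$ be the expected number of patches in one sample that carry $v_j$ with strength in $B$. With $Z\sim\calN(0,1)$, define
\begin{equation}\label{eq:clock}
f_j(g)=(q+1)\kappa\int z\,\E(zg+\nu Z)_+^q\,\lambda_j(dz),\qquad \tau_j(g)=\int_g^\infty\frac{dx}{f_j(x)}\in(0,\infty].
\end{equation}
Thus $\tau_j(g)$ is the blow-up time of $\dot x=f_j(x)$ started at $g$. The \emph{clock} of the pair $(r,j)$ is $\tau_{rj}=\tau_j(\ip{w_r^{(0)}}{v_j}/\sigma_0)$. The \emph{greedy matching with horizon $H$} scans the pairs with $\tau_{rj}<H$ in increasing order of clocks. It accepts a pair if neither its kernel nor its feature has been used.

\begin{thm}[Pretraining computes the greedy matching]\label{thm:greedy}
Suppose Assumption~\ref{as:main} holds, with any $\mu,\nu\in[0,1]$. For all constants $a,b\geq1$ there is a constant $C\geq 2c+2$ such that, for $k,\eps_0,\eta,T$ as in Theorem~\ref{thm:main}, the following holds with probability at least $1-k^{-a}$. Conclusions (a) and (b) are valid for some $\Lambda_j\in[\sqrt\theta,\sqrt\theta+3\varrho/z_1]$, with $\calM$ the greedy matching with horizon $H=k^b$. This matching need not cover every feature.
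\end{thm}

Theorem~\ref{thm:main} follows once every clock is below $H$. On a weak patch, noise activates a kernel with constant probability even if the kernel is negatively correlated with the feature. This gives a drift of size $1/\poly(k)$, which carries the correlation through zero. The next result shows that this mechanism is used and is needed.

\begin{cor}\label{cor:noise}
Let $M=2k$. In the setting of Theorem~\ref{thm:main}, with probability at least $1/2-k^{-a}$, some feature is recovered by a kernel whose initial correlation with it was negative. In the setting of Theorem~\ref{thm:greedy} with $\nu=0$, with probability at least $1/2-k^{-a}$, some feature $v_j$ has $\max_r|\ip{w_r^{(T)}}{v_j}|\leq k^{-C}$.
\end{cor}

\noindent\textbf{The Teacher-Student framework.} Say that a kernel $w$ \emph{prefers} $v_j$ if $\ip{w}{v_j}>\ip{w}{v_{j'}}$ for all $j'\neq j$. Both Theorem~\ref{thm:main} and the theorem of \citet{pan} imply that every feature is preferred by some kernel.

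\begin{thm}[Width lower bound]\label{thm:ts}
Under the Teacher-Student framework with i.i.d.\ initial kernels, fix any dataset, step sizes, teacher schedule and number of steps. Let $E_M=K(1-1/K)^M$. The expected number of features that no kernel prefers is at least $E_M$. The probability that every feature is preferred is at most $e^{-E_M}$.
\end{thm}

See Appendix~\ref{app:ts}. At width $2k$, this framework therefore leaves at least a $1/e-o(1)$ fraction of the features without a kernel of their own, on average. Success with constant probability requires $M\geq K\ln K-O(K)$. The reason is that its kernels do not interact, whereas MAE kernels share one residual.

\subsection{Benefit of MRP on Downstream Tasks}

\begin{assum}\label{as:down}
The threshold satisfies $\varrho=o(1)$. The mean strength of a feature, given that it is major, is the same for all features. The labeled samples are drawn independently from $\calD$, and $k(\bar s+\ln^2k)^5\leq N_2\leq e^k$.
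\end{assum}

\begin{thm}[Test performance]\label{thm:down}
Pretrain by gradient descent as in Theorem~\ref{thm:main}, and suppose Assumption~\ref{as:down} holds. With probability at least $1-2k^{-a}$, the classifier after one fine-tuning step satisfies
\[
\Pr\nolimits_{(X,y)\sim\calD}\Big[F_y(X)\geq\max\nolimits_{i\neq y}F_i(X)+\Omega(\eta_2/k)\Big]\geq1-e^{-\Omega(\log^2k)}.
\]
\end{thm}

See Appendix~\ref{app:down}. This is the test error in Theorem~2 of \citet{pan}, now reached with one kernel per feature.

\section{Conclusion}

On multi-view data, the MAE of \citet{pan} recovers every feature at the smallest possible width, while their Teacher-Student framework loses at least a logarithmic factor. Competition for the residual prevents duplicate kernels, and noise on single-view data prevents dead ones. These results concern a patchwise decoder, for which the mask acts as a rescaling. Decoders that combine patches, and the optimal width at initialization scale $k^{-1/2}$, remain open.

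\begin{thebibliography}{99}
\bibitem[Allen-Zhu and Li(2023)]{azl} Z.~Allen-Zhu and Y.~Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. \emph{ICLR}, 2023.
\bibitem[Baevski et~al.(2022)]{baevski} A.~Baevski, W.-N.~Hsu, Q.~Xu, A.~Babu, J.~Gu, and M.~Auli. data2vec: A general framework for self-supervised learning in speech, vision and language. \emph{ICML}, 2022.
\bibitem[Davidson and Szarek(2001)]{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Ge et~al.(2021)]{ge} R.~Ge, Y.~Ren, X.~Wang, and M.~Zhou. Understanding deflation process in over-parametrized tensor decomposition. \emph{NeurIPS}, 2021.
\bibitem[He et~al.(2022)]{he} K.~He, X.~Chen, S.~Xie, Y.~Li, P.~Doll\'ar, and R.~Girshick. Masked autoencoders are scalable vision learners. \emph{CVPR}, 2022.
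\bibitem[Huang et~al.(2024)]{huang} Y.~Huang, Z.~Wen, Y.~Chi, and Y.~Liang. A theoretical analysis of self-supervised learning for vision transformers. arXiv:2403.02233, 2024.
\bibitem[Joag-Dev and Proschan(1983)]{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11:286--295, 1983.
\bibitem[Medina Moreira et~al.(2026)]{moreira} J.~Medina Moreira, L.~Bardone, and L.~Zdeborov\'a. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578, 2026.
\bibitem[Nguyen et~al.(2018)]{nguyen} T.~V.~Nguyen, R.~K.~W.~Wong, and C.~Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.
\bibitem[Pan et~al.(2023)]{pan} J.~Pan, P.~Zhou, and S.~Yan. Towards understanding why mask reconstruction pretraining helps in downstream tasks. \emph{ICLR}, 2023. arXiv:2206.03826.
\bibitem[Ren et~al.(2025)]{ren} Y.~Ren, E.~Nichani, D.~Wu, and J.~D.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
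\bibitem[\c{S}im\c{s}ek et~al.(2024)]{simsek} B.~\c{S}im\c{s}ek, A.~Bendjeddou, and D.~Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. arXiv:2411.08798, 2024.
\bibitem[Yarotsky et~al.(2026)]{yarotsky} D.~Yarotsky, E.~Golikov, and Y.~Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
\bibitem[Zhang et~al.(2022)]{zhang} Q.~Zhang, Y.~Wang, and Y.~Wang. How mask matters: towards theoretical understandings of masked autoencoders. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Outline of Appendix and Proof Overview}

Appendix~\ref{app:hyp} states an induction hypothesis, and Appendix~\ref{app:tech} derives one-step estimates from it. Appendix~\ref{app:main} closes the induction and proves the results on MAE pretraining. Appendices~\ref{app:down} and~\ref{app:ts} prove Theorems~\ref{thm:down} and~\ref{thm:ts}.

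While a kernel and a feature are both unused, their rescaled correlation follows $\dot x=f_j(x)$. Once it passes a large threshold, the kernel settles at that feature in much less time than the gap between two clocks. It remains to show that no second kernel follows. This is not automatic, because $\phi$ is not homogeneous and the residual on a learned feature does not vanish. Lemma~\ref{lem:scalar}(c) shows, by a covariance inequality, that this residual strictly repels the other kernels. Above a polynomial multiple of $\sigma_0$, the repulsion dominates the noise.

\section{Notation and Induction Hypothesis}\label{app:hyp}

\textbf{Scales.} The letter $L$ denotes a power of $k$ that may change between occurrences. Its exponent depends only on $a,b,c,q$, and never on $S,R,U,C$ below. In particular $M,P,H,\kappa\leq L$. Only finitely many such factors occur. We choose powers $S,R,U$ of $k$, in this order, so that
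\[
S\geq L,\qquad R\geq LS,\qquad U\geq LSR^q
\]
for all of them. Put
\[
\eps=k^{c+2}\eps_0,\qquad \zeta=U\eps,\qquad \bar\eta=\eta\sigma_0^{q-1}.
\]
Finally, take $C$ so large that $\zeta\leq U^{-20q}$, $\eta\leq1/U$ and $LR\zeta\leq k^C\eps_0$. Then $U\sigma_0\leq\zeta$, $\zeta^2\leq\eps$, $\bar\eta\leq\zeta$, $N\geq\zeta^{-2}$ and $\bar\eta T\leq H$.

\medskip\noindent\textbf{Patches and seminorms.} Index all training patches by $i$, and write $x_i=z_iv_{j(i)}+n_i$ with $n_i=\alpha_i+\xi_i$. (The symbols $z_1,\dots,z_4$ with numerical subscripts always denote the constants fixed earlier.) A background patch has $z_i=0$ and an arbitrary $j(i)$. Let $I_j$ be the set of patches that carry $v_j$, and let $\hat\lambda_j$ put mass $1/N$ at $z_i$ for each $i\in I_j$. Define
\[
\nn{w}=\max_i|\ip{w}{n_i}|,\qquad \sn{w}=\max\big\{\nn{w},\ \max_j|\ip{w}{v_j}|\big\}.
\]
We write $O_\star(x)$ for a vector whose seminorm $\sn{\cdot}$ is $O(x)$. Also let $\bar w_r=w_r^{(0)}/\sigma_0$ and $g_{rj}^{(t)}=\ip{w_r^{(t)}}{v_j}/\sigma_0$. A superscript $+$ denotes the next iterate.

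\medskip\noindent\textbf{The update.} Let $\psi(s)=\phi(s)+s\phi'(s)$, $\beta(s)=\psi(s)-\chi s\phi'(s)$ and $s_{ri}=\ip{w_r}{x_i}$. Then \eqref{eq:update} reads
\begin{equation}\label{eq:G}
G_r=\frac1N\sum_i\big(A_{ri}x_i-\beta(s_{ri})\hat x_i\big)=\frac1N\sum_iA_{ri}x_i-\sum_{r'}\Gamma_{rr'}w_{r'},
\end{equation}
where
\[
A_{ri}=\psi(s_{ri})-\chi\phi'(s_{ri})\ip{w_r}{\hat x_i},\qquad \Gamma_{rr'}=\frac1{\theta N}\sum_i\beta(s_{ri})\phi(s_{r'i})\geq0.
\]
Consequently
\begin{equation}\label{eq:rep}
w_r^{(t)}=\sum_{r'}Q_{rr'}^{(t)}w_{r'}^{(0)}+\frac1N\sum_i\omega_{ri}^{(t)}x_i,\qquad Q^+=(I-\eta\Gamma)Q,\quad \omega^+=(I-\eta\Gamma)\omega+\eta A,
\end{equation}
with $Q^{(0)}=I$ and $\omega^{(0)}=0$. We write $\omega_r$ for the $r$-th row of $\omega$.

We use the following bounds without comment. The function $\phi$ is convex and $1$-Lipschitz. Each of $\phi,\psi,\beta$ is locally Lipschitz, lies in $[0,Ls_+^q]$, and has derivative in $[0,Ls_+^{q-1}]$ almost everywhere. The function $\phi'$ is Lipschitz, with $|\phi''(s)|\leq L|s|^{q-2}$ almost everywhere. For $0\leq s\leq O(1)$ we have $\psi(s)\geq\beta(s)\geq\phi(s)\geq s^q/L$.

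\medskip\noindent\textbf{The evolving matching.} Let $\calM_0=\emptyset$. A kernel or feature is \emph{free} at time $t$ if it occurs in no pair of $\calM_t$. A pair is \emph{open} if its kernel and its feature are both free. We obtain $\calM_{t+1}$ from $\calM_t$ by adding every pair that is open at time $t$ and has $g_{rj}^{(t+1)}\geq U$. Such a pair \emph{enters} at time $t+1$. For $(r,j)\in\calM_t$, put $u_r=\ip{w_r}{v_j}$ and $w_r^\off=w_r-u_rv_j$. For a free kernel, put $u_r=0$. The numbers $\Lambda_j$ are defined in Lemma~\ref{lem:scalar}.

\begin{hypothesis}\label{hyp}
At time $t$, the set $\calM_t$ is a matching, and the following hold.
\begin{enumerate}
\item[(a)] If $r$ is free, then $\nn{w_r-w_r^{(0)}}\leq\sqrt\zeta\,\sigma_0$. Moreover $g_{rj}\in[-R,U)$ for free $j$, and $g_{rj}\in[-R,R]$ for matched $j$.
\item[(b)] If $(r,j)\in\calM_t$, then $U\sigma_0\leq u_r\leq\Lambda_j+R\zeta$ and $\sn{w_r^\off}\leq2R\sigma_0+\zeta u_r$.
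\item[(c)] If $\chi=1$, then $\|\omega_r\|_\infty\leq\sigma_0/\zeta+Su_r$ for all $r$.
\end{enumerate}
\end{hypothesis}

\section{Some Technical Results}\label{app:tech}

\subsection{Clocks and initialization}

By Definition~\ref{def:data}, the minor, major and weak parts of $\lambda_j$ have masses $C_p(1-1/k)\bar s/k$, $C_p(1-\mu/2)/k$ and $C_p\mu/(2k)$. The first two are at least $1/(2k)$, and the third is at most the second.

\begin{lemma}\label{lem:clock}
The function $f_j$ is nondecreasing, $f_j^{1/q}$ is $L$-Lipschitz, and $g_+^q/L\leq f_j(g)\leq L(1+g_+)^q$. For $g\geq1$ we have $\tau_j(g)\leq L/g$. There is a unique $\underline g_j$ with $\tau_j(\underline g_j)=2H$, and $f_j(\underline g_j)\geq1/L$. The clocks are independent, and each has density at most $L$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Monotonicity and the upper bound on $f_j$ are immediate. Minkowski's inequality gives the Lipschitz bound. Jensen's inequality gives the lower bound on $f_j$, and hence the upper bound on $\tau_j$. Also,
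\[
\tau_j(g)\geq\int_0^\infty\big(f_j(g)^{1/q}+Lx\big)^{-q}dx\geq f_j(g)^{-(q-1)/q}/L.
\]
Thus $\tau_j$ diverges at the left end of the interval $\{f_j>0\}$ if that end is finite. If it is $-\infty$, then $\tau_j$ diverges because $f_j$ is bounded on the negative half-line. So $\tau_j$ is a decreasing bijection from this interval to $(0,\infty)$, and the display bounds $f_j(\underline g_j)$ from below. The $g_{rj}^{(0)}$ are independent standard Gaussians. The density of a clock at $\tau_j(g)$ is therefore $(2\pi)^{-1/2}e^{-g^2/2}f_j(g)\leq L$.
\end{proof}

\begin{lemma}\label{lem:event}
There is $\delta=1/L$ such that, with probability at least $1-k^{-a}$, the following hold for all indices.
\begin{enumerate}
\item[(E1)] $\|n_i\|\leq2$ and $|\ip{n_i}{v_j}|\leq\eps$.
\item[(E2)] $\|N^{-1}\sum_iB_in_i\|\leq\eps\max_i|B_i|$ for all real coefficients $B_i$.
\item[(E3)] $\sn{\bar w_r}\leq k$ and $|\|\bar w_r\|-\sqrt d|\leq k$.
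\item[(E4)] $\hat\lambda_j([z_1,z_2]),\hat\lambda_j([z_3,z_4])\geq1/(4k)$ and $\hat\lambda_j((0,z_1))\leq2\hat\lambda_j([z_1,z_4])$.
\item[(E5)] For $|g|\leq U$, $\ \big|\frac{(q+1)\kappa}{N}\sum_{i\in I_j}z_i(z_ig+\ip{\bar w_r}{n_i})_+^q-f_j(g)\big|\leq\sqrt\zeta$.
\item[(E6)] The finite clocks and the number $H$ are pairwise at distance at least $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian tail bounds give (E1) and (E3). Each event fails with probability $e^{-\Omega(k^2)}$, and there are at most $Le^k$ events.

A $d\times n$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt n+k$, except with probability $e^{-k^2/2}$ \citep{ds}. Each $\xi_i$ is a standard Gaussian vector times a factor at most $d^{-1/2}$. So the matrix with columns $\xi_i$ has norm at most $2+\sqrt{NP/d}$. The left side of (E2) is then at most $(2\sqrt{P/N}+P/\sqrt d+P\gamma\sqrt K)\max_i|B_i|$, which proves (E2). Hoeffding's inequality over the $N$ samples gives (E4).

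For (E5), condition on $\bar w_r$ with $\max_j|\ip{\bar w_r}{v_j}|\leq k$ and $|\|\bar w_r\|-\sqrt d|\leq k$. On (E3), replacing $n_i$ by $\xi_i$ changes the sum by at most $LU^q\gamma$. The new sum is an average of $N$ independent terms, one per sample, of variance at most $LU^{2q}$. Its mean is $f_j(g)$ with $\nu$ replaced by $\nu\|\bar w_r\|/\sqrt d$, which is within $LU^q/\sqrt d$ of $f_j(g)$. Both errors are $o(\sqrt\zeta)$. On (E3), the two functions in (E5) are $LU^q$-Lipschitz. It thus suffices to bound the fluctuation by $\sqrt\zeta/2$ on a grid of $LU^{q+1}/\sqrt\zeta$ points. By Chebyshev's inequality, the total failure probability is at most $LU^{3q+1}/(N\zeta^{3/2})\leq LU^{3q+1}\sqrt\zeta=o(k^{-a})$.

By Lemma~\ref{lem:clock} and a union bound, (E6) fails with probability at most $L\delta$. Choose $\delta$ to make this at most $k^{-a}/2$.
\end{proof}

From now on we work on this event. Note that $\sn{v_j}=1$, $\nn{v_j}\leq\eps$ and $\sn{w}\leq2\|w\|$.

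\subsection{One kernel on one feature}

A kernel $uv_j$ reconstructs the clean patch $zv_j$ as $\hat z(z,u)v_j$, where $\hat z(z,u)=u\phi(zu)/\theta$. Define
\[
D_j(u)=\int\psi(zu)\big(z-\hat z(z,u)\big)\hat\lambda_j(dz),\qquad J_j(u)=\int z^q\big(z-\hat z(z,u)\big)\hat\lambda_j(dz).
\]
The function $D_j$ will drive this kernel, and $J_j$ will drive its small competitors. Both are bounded by $L$ and $L$-Lipschitz on $[0,2]$. Put $u_\circ=\sqrt\theta/2$.

\begin{lemma}\label{lem:scalar}
The function $D_j$ has a unique positive zero $\Lambda_j$, and $\sqrt\theta\leq\Lambda_j\leq\sqrt\theta+3\varrho/z_1\leq11/8$. Moreover:
\begin{enumerate}
\item[(a)] $D_j(u)\geq u^q/L$ for $0\leq u\leq u_\circ$.
\item[(b)] $D_j(u)=-\ell_j(u)(u-\Lambda_j)$ with $1/L\leq\ell_j(u)\leq L$, for $u_\circ\leq u\leq2$.
\item[(c)] $J_j(u)\leq-1/L$ whenever $|u-\Lambda_j|\leq R\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
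Let $V(u)=\int z\psi(zu)\hat\lambda_j(dz)$, and let $\pi_u$ be the probability measure $z\psi(zu)\hat\lambda_j(dz)/V(u)$. Then $D_j=V(1-Y)$, where
\[
Y(u)=\frac{u\int\psi(zu)\phi(zu)\hat\lambda_j(dz)}{\theta V(u)}=\frac{u^2}{\theta}\,\E_{\pi_u}\frac{\phi(zu)}{zu}.
\]
By (E4), $V(u)\geq u^q/L$ on $[0,2]$. Since $\psi$ is nondecreasing, (E4) also gives $\int\psi(zu)\,d\hat\lambda_j\leq3\int_{z\geq z_1}\psi(zu)\,d\hat\lambda_j$. Hence $\E_{\pi_u}[1/z]\leq3/z_1$. From $s-\varrho\leq\phi(s)\leq s$ for $s\geq0$, we obtain
\begin{equation}\label{eq:Y}
u(u-3\varrho/z_1)/\theta\leq Y(u)\leq u^2/\theta.
\end{equation}
This proves (a). Since $\varrho/z_1\leq\sqrt\theta/8$, it also gives $Y(u_\circ)\geq1/16$.

Next, $s\phi'(s)/\phi(s)\geq1$ for $s>0$, and
\begin{equation}\label{eq:elastic}
\frac{s\psi'(s)}{\psi(s)}=q\quad(0<s<\varrho),\qquad \frac{s\psi'(s)}{\psi(s)}=\frac{2s}{2s-(1-1/q)\varrho}\in\Big[1,\frac{2q}{q+1}\Big]\quad(s>\varrho).
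\end{equation}
Let $u\geq u_\circ$. If $z\geq z_1$, then $zu\geq4\varrho$ and $z\psi(zu)\geq z_1^2u$. If $zu\leq\varrho$, then $z<z_1$ and $z\psi(zu)\leq2\varrho^2/u$. So (E4) yields $\pi_u\{zu\leq\varrho\}\leq4\varrho^2/(z_1u)^2\leq1/(2q)$. By \eqref{eq:elastic}, $uV'/V\leq5/2$, and therefore $uY'/Y\geq1+2-5/2=1/2$, except at finitely many $u$. Thus $Y$ increases on $[u_\circ,\infty)$, with $Y'\geq1/64$ on $[u_\circ,2]$. Together with \eqref{eq:Y}, this proves the claims on $\Lambda_j$ and part (b).

For (c), set $p_1(z)=z^q/\psi(z\Lambda_j)$ and $p_2(z)=\hat z(z,\Lambda_j)/z$. Both are nondecreasing, the first by \eqref{eq:elastic} and the second by convexity of $\phi$. For $\pi=\pi_{\Lambda_j}$ we have $\E_\pi p_2=Y(\Lambda_j)=1$. Hence, with $z,z'$ drawn independently from $\pi$,
\[
J_j(\Lambda_j)=V(\Lambda_j)\E_\pi[p_1(1-p_2)]=-\tfrac12V(\Lambda_j)\,\E\big[(p_1(z)-p_1(z'))(p_2(z)-p_2(z'))\big].
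\]
The last integrand is nonnegative. By (E4), the event that $z\in[z_3,z_4]$ and $z'\in[z_1,z_2]$ has probability at least $1/L$. On this event both factors are at least $1/L$. Indeed, $q-2q/(q+1)\geq2/3$ gives $p_1(z_3)\geq(z_3/z_2)^{2/3}p_1(z_2)$, while
\[
p_2(z_3)-p_2(z_2)=\theta^{-1}\Lambda_j(1-1/q)\varrho\,(1/z_2-1/z_3).
\]
So $J_j(\Lambda_j)\leq-1/L$, and the Lipschitz bound on $J_j$ finishes the proof.
\end{proof}

\subsection{Consequences of Induction Hypothesis~\ref{hyp}}

In this subsection the hypothesis is assumed at times $0,\dots,t$, and all quantities are taken at time $t$. A free kernel has $\sn{w_r}\leq U\sigma_0\leq\zeta$. A matched kernel equals $u_rv_j+O_\star(\zeta)$ with $u_r\leq2$. Hence $s_{ri}=z_iu_r+O(L\zeta)$ if $r$ is matched to $j(i)$, and $s_{ri}=O(L\zeta)$ otherwise. Let $\hat z_i=\hat z(z_i,u_r)$ if some $r$ is matched to $j(i)$, and $\hat z_i=0$ if $j(i)$ is free. Then
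\begin{equation}\label{eq:recon}
\hat x_i=\hat z_iv_{j(i)}+O_\star(L\zeta).
\end{equation}
For $\chi=1$ we also need inner products between kernels, which $\sn{\cdot}$ does not control.

\begin{lemma}\label{lem:inner}
Let $\chi=1$, and let $\Pi$ be the projection onto the orthogonal complement of all features. For all $r,r'$, possibly equal,
\[
|\ip{\Pi w_r}{\Pi w_{r'}}|\leq LS\sigma_0+\zeta u_r,\qquad \|\Pi w_r\|\leq LS\eps.
\]
\end{lemma}

\begin{proof}
Here $\beta=\phi$, so at each time $\Gamma$ is positive semidefinite with norm at most $L$. Thus $\|Q\|\leq1$ in \eqref{eq:rep}. Write $\Pi w_r=\Pi e_r+\Pi e_r'$, where $e_r=\sum_{r'}Q_{rr'}w_{r'}^{(0)}$ and $e'_r=N^{-1}\sum_i\omega_{ri}n_i$. By (E1) and (E3), $\|e_r\|\leq L\sigma_0\sqrt d$ and $|\ip{\Pi e_r}{n_i}|\leq L\sigma_0$. By (E2), $\|e'_r\|\leq\eps\|\omega_r\|_\infty$. Part (c) of the hypothesis gives $\|\omega_r\|_\infty\leq LS$. Therefore
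\[
|\ip{\Pi w_r}{\Pi w_{r'}}|\leq L\sigma_0^2d+LS\sigma_0+LS\eps^2(\sigma_0/\zeta+Su_r).
\]
Now use $\sigma_0d\leq1$ and $\eps\leq\zeta$. The norm bound follows from $\sigma_0\sqrt d\leq d^{-1/2}\leq\eps$.
\end{proof}

\begin{lemma}[Free kernels]\label{lem:free}
Let $r$ be free and $g=g_{rj}$.
\begin{enumerate}
\item[(a)] $|A_{ri}|,\Gamma_{rr'}\leq L(U\sigma_0)^q$ for all $i,r'$. Also $\nn{G_r}\leq L\zeta(U\sigma_0)^q$ and $|g^+-g|\leq\bar\eta LU^q\leq1$.
\item[(b)] If $j$ is free, then $g^+=g+\bar\eta\big(f_j(g)+O(\zeta^{1/3})\big)$.
\item[(c)] If $(r',j)\in\calM_t$, then $g^+=g+\bar\eta\big((q+1)\kappa J_j(u_{r'})g_+^q+O(LS(1+g_+)^{q-1})\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|s_{ri}|\leq LU\sigma_0\leq\varrho$, so $\phi$ is a pure power at these points. If $\chi=1$, Lemma~\ref{lem:inner} gives $|\ip{w_r}{w_{r'}}|\leq LU\sigma_0$ for every $r'$. The bounds on $A_{ri}$ and $\Gamma_{rr'}$ follow. By \eqref{eq:G}, \eqref{eq:recon} and (E2),
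\begin{equation}\label{eq:Gfree}
G_r=\frac1N\sum_i\big(A_{ri}z_i-\beta(s_{ri})\hat z_i\big)v_{j(i)}+O_\star\big(L\zeta(U\sigma_0)^q\big).
\end{equation}
This gives the rest of (a). For $i\in I_j$, the hypothesis gives
\[
\tilde s_i:=s_{ri}/\sigma_0=z_ig+\ip{\bar w_r}{n_i}+O(\sqrt\zeta).
\]

Suppose $j$ is free and $i\in I_j$. Then $\hat z_i=0$, and all activations on patch $i$ are $O(L\zeta)$. Hence $\chi\ip{w_r}{\hat x_i}=O(LU\zeta\sigma_0)$ and $A_{ri}=\sigma_0^q\big((q+1)\kappa(\tilde s_i)_+^q+O(LU^q\zeta)\big)$. Now \eqref{eq:Gfree} and (E5) give (b), since $LU^q\sqrt\zeta\leq\zeta^{1/3}$.

Suppose $(r',j)\in\calM_t$ and $i\in I_j$. If $\chi=1$, Lemma~\ref{lem:inner} and $U\zeta\leq1$ give $\ip{w_r}{w_{r'}}=\sigma_0(gu_{r'}+O(LS))$. All kernels other than $r'$ have activation $O(L\zeta)$ on patch $i$, so $\ip{w_r}{\hat x_i}=\sigma_0(g\hat z_i+O(LS))$. Substituting $z_ig=\tilde s_i+O(k)$, we find
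\[
\sigma_0^{-q}\big(A_{ri}z_i-\beta(s_{ri})\hat z_i\big)=(q+1)\kappa(\tilde s_i)_+^q(z_i-\hat z_i)+O\big(LS(\tilde s_i)_+^{q-1}\big).
\]
For $\chi=0$ the same identity holds with no error term. Finally, $(\tilde s_i)_+\leq L(1+g_+)$ and $(\tilde s_i)_+^q=z_i^qg_+^q+O(L(1+g_+)^{q-1})$. Summing over $I_j$ in \eqref{eq:Gfree} proves (c).
\end{proof}

\begin{lemma}[Matched kernels]\label{lem:matched}
Let $(r,j)\in\calM_t$, $u=u_r$ and $\Delta=R\sigma_0+\zeta u$. Then $\Gamma_{rr}\leq L$, and $\Gamma_{rr}\geq1/L$ if $u\geq u_\circ$. Moreover,
\begin{align}
u^+&=u+\eta\big(D_j(u)+O(Lu^{q-1}\Delta)\big),\label{eq:u}\\
\sn{(w_r^\off)^+}&\leq(1-\eta\Gamma_{rr})\sn{w_r^\off}+\eta L\big(\eps u^q+(R\sigma_0)^q\big),\label{eq:off}\\
\|\omega_r^+\|_\infty&\leq(1-\eta\Gamma_{rr})\|\omega_r\|_\infty+\eta Lu^q\qquad(\text{if }\chi=1).\label{eq:omega}
\end{align}
\end{lemma}

\begin{proof}
Note that $\Delta/u\leq R/U+\zeta\leq1/S$ and $\Delta\leq3\zeta$. The hypothesis gives $s_{ri}=z_iu+O(\Delta)$ for $i\in I_j$, and $|s_{ri}|\leq L\Delta$ for $i\notin I_j$. For $r'\neq r$ and $i\in I_j$ we have $|s_{r'i}|\leq L\zeta$. Hence
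\[
\Gamma_{rr}=\frac1{\theta N}\sum_{i\in I_j}\beta(z_iu)\phi(z_iu)+O(Lu^{q-1}\Delta),\qquad \Gamma_{rr'}\leq L(u^q\zeta^q+\Delta^q)\leq L\Delta^q\quad(r'\neq r).
\]
With (E4), this proves the bounds on $\Gamma_{rr}$.

If $\chi=1$, Lemma~\ref{lem:inner} and $S\leq R$ give $\|w_r\|^2=u^2+O(L\Delta)$ and $|\ip{w_r}{w_{r'}}|\leq L\Delta$ for $r'\neq r$. So $\ip{w_r}{\hat x_i}$ is $u\hat z_i+O(L\Delta)$ for $i\in I_j$, and $O(L\Delta)$ otherwise. For either $\chi$, it follows that $|A_{ri}|\leq L\Delta^q$ for $i\notin I_j$, and
\[
A_{ri}=\psi(z_iu)-\chi\phi'(z_iu)u\hat z_i+O(Lu^{q-1}\Delta)=O(Lu^q)\qquad(i\in I_j).
\]
By \eqref{eq:G} and (E2),
\[
G_r=\Big(\frac1N\sum_{i\in I_j}A_{ri}z_i\Big)v_j-\Gamma_{rr}w_r+O_\star\big(L(\eps u^q+\Delta^q)\big).
\]
Its component along $v_j$ gives \eqref{eq:u}, because $\chi s\phi'(s)+\beta(s)=\psi(s)$. Removing that component at most doubles $\sn{\cdot}$. This gives \eqref{eq:off}, since $\Delta^q\leq2^q((R\sigma_0)^q+\eps u^q)$. Lastly, \eqref{eq:rep} gives \eqref{eq:omega} with final term $\eta(Lu^q+LS\Delta^q)$, and $S\Delta^q\leq u^q$.
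\end{proof}

\section{Proofs of the Results on MAE Pretraining}\label{app:main}

Induction Hypothesis~\ref{hyp} holds at time $0$ by (E3). Assume that it holds at times $0,\dots,t$, where $t<T$. The estimates above then apply to every step up to time $t+1$. The next four subsections concern times at most $t+1$, and together they prove the hypothesis at time $t+1$.

\subsection{The order of entry}\label{sec:order}

Consider one step of an open pair $(r,j)$, and let $g=g_{rj}$. If $g\geq\underline g_j$, then $f_j(g)\geq1/L$. Lemma~\ref{lem:free}(b) gives $g^+-g=\bar\eta f_j(g)(1+O(L\zeta^{1/3}))>0$. By Lemma~\ref{lem:clock}, $f_j$ varies on $[g,g^+]$ by a factor $1+O(LU^{2q}\zeta)$. Hence
\[
|\tau_j(g)-\tau_j(g^+)-\bar\eta|\leq\bar\eta\zeta^{1/4}.
\]
If $g<\underline g_j$, monotonicity of $f_j$ gives $g^+\leq\underline g_j+\bar\eta f_j(\underline g_j)(1+\zeta^{1/4})$, and so $\tau_j(g^+)\geq2H-\bar\eta(1+\zeta^{1/4})$. In both cases $\min\{\tau_j(g),2H\}$ falls by at most $\bar\eta(1+\zeta^{1/4})$.

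Since $H\zeta^{1/4}\leq\delta/10$, a pair that is open at time $t'-1$ satisfies
\begin{equation}\label{eq:track}
\big|\tau_j(g_{rj}^{(t')})-(\tau_{rj}-\bar\eta t')\big|\leq\frac\delta{10}\ \ \text{if }\tau_{rj}\leq2H,\qquad \tau_j(g_{rj}^{(t')})\geq\frac H2\ \ \text{if }\tau_{rj}>2H.
\end{equation}
As $\tau_j$ is positive, every such pair has
\begin{equation}\label{eq:alive}
\tau_{rj}\geq\bar\eta t'-\delta/10.
\end{equation}
If $(r,j)$ enters at time $t'$, then $\tau_j(g_{rj}^{(t')})\leq L/U\leq\delta/10$, and so
\begin{equation}\label{eq:entry}
|\tau_{rj}-\bar\eta t'|\leq\delta/5.
\end{equation}
Let $(r',j')$ be any other pair that is open at time $t'-1$. By \eqref{eq:alive} and \eqref{eq:entry}, $\tau_{r'j'}>\tau_{rj}-\delta$. So (E6) forces $\tau_{r'j'}\geq\tau_{rj}+\delta$. Then \eqref{eq:track} gives $\tau_{j'}(g_{r'j'}^{(t')})\geq\delta/2$, and Lemma~\ref{lem:clock} gives
\begin{equation}\label{eq:losers}
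g_{r'j'}^{(t')}\leq L.
\end{equation}
Thus at most one pair enters at a time, and it has the smallest clock among the open pairs. In particular, $\calM_{t+1}$ is a matching.

\subsection{Diagonal correlations}\label{sec:diag}

Let $(r,j)$ enter at time $t_0$, and write $u=u_r$. By Lemma~\ref{lem:free}(a), $U\sigma_0\leq u^{(t_0)}\leq(U+1)\sigma_0<u_\circ$.

\emph{Stage I: $u<u_\circ$.} Since $\Delta/u\leq1/S$, \eqref{eq:u} and Lemma~\ref{lem:scalar}(a) give
\[
u+\eta u^q/L\leq u^+\leq u+\eta L\leq2u_\circ\leq\Lambda_j.
\]
So $u$ increases, and it spends at most $L/(\eta x^{q-1})$ steps of this stage in any interval $[x,2x)$ with $x<u_\circ$. Summing over $x=2^nU\sigma_0$ shows that the stage lasts at most $L/(U\bar\eta)$ steps.

\emph{Stage II: $u\geq u_\circ$.} By \eqref{eq:u} and Lemma~\ref{lem:scalar}(b),
\[
u^+=(1-\eta\ell_j(u))u+\eta\ell_j(u)\tilde u,\qquad\text{where }|\tilde u-\Lambda_j|\leq L\zeta\leq R\zeta/2.
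\]
This is a convex combination, so $u$ stays in $[u_\circ,\Lambda_j+R\zeta]$. After $L\ln(1/\zeta)/\eta$ steps it satisfies $|u-\Lambda_j|\leq R\zeta$, and it continues to do so. We then call the pair \emph{settled}. Since $\sigma_0^{q-1}\ln(1/\zeta)\leq1/U$, a pair settles within $L/(U\bar\eta)$ steps of its entry.

This proves the bounds on $u_r$ in part (b) of the hypothesis. We also record that, in both stages,
\begin{equation}\label{eq:super}
u^+\geq(1-\eta\Gamma_{rr})u+\eta u^q/L.
\end{equation}
In Stage I this is clear. In Stage II it follows from $u^+-u\geq-\eta LR\zeta$ and $\Gamma_{rr}u\geq1/L$.

\subsection{Free kernels}\label{sec:freek}

Let $r$ be free at time $t'-1$, where $t'\leq t+1$. We bound it at time $t'$, whether or not it enters then. Summing Lemma~\ref{lem:free}(a) over at most $H/\bar\eta$ steps, and using \eqref{eq:rep}, gives
\begin{equation}\label{eq:frozen}
\nn{w_r-w_r^{(0)}}\leq HLU^q\zeta\sigma_0\leq\sqrt\zeta\sigma_0,\qquad \|\omega_r\|_\infty\leq HLSU^q\sigma_0\leq\sigma_0/\zeta\quad(\text{if }\chi=1).
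\end{equation}

One step changes $g_{rj}$ by at most $1$. When $g_{rj}\leq0$, Lemma~\ref{lem:free}(b,c) shows that it falls by at most $\bar\eta LS$. Hence $g_{rj}\geq-k-1-HLS\geq-R$ for every $j$. If $(r,j)$ is still open, then $g_{rj}<U$ by the definition of entry.

Now suppose $j$ was matched to another kernel at a time $t_0\leq t'$. By \eqref{eq:losers}, $g_{rj}^{(t_0)}\leq L$. Until that pair settles, Lemma~\ref{lem:free}(c) bounds each increment by $\bar\eta LSR^q$. The total increase in this period is at most $LSR^q/U\leq1$, so $g_{rj}\leq R/2$ throughout it. Afterwards, Lemma~\ref{lem:scalar}(c) gives
\[
g_{rj}^+-g_{rj}\leq\bar\eta\big(-g_{rj}^q/L+LS\,g_{rj}^{q-1}\big)<0\qquad\text{whenever }g_{rj}\geq R/2.
\]
So $g_{rj}\leq R/2+1\leq R$. This proves part (a) of the hypothesis, and part (c) for free kernels.

\subsection{Off-diagonal and noise correlations}\label{sec:offd}

Let $(r,j)$ enter at time $t_0$. Appendix~\ref{sec:freek} and \eqref{eq:losers} give $|g_{rj'}^{(t_0)}|\leq R$ for all $j'\neq j$. At the same time $\nn{w_r^\off}\leq(k+1)\sigma_0+\eps(U+1)\sigma_0\leq R\sigma_0$. So at time $t_0$ we have $\sn{w_r^\off}\leq R\sigma_0$, and also $\|\omega_r\|_\infty\leq\sigma_0/\zeta$ if $\chi=1$.

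We propagate these bounds by comparison with $u=u_r$. Suppose a nonnegative sequence satisfies $x^+\leq(1-\eta\Gamma_{rr})x+\eta Bu^q+\iota$ from time $t_0$ on, with a constant $B\geq0$ and terms $\iota\geq0$. With the factor $L$ of \eqref{eq:super},
\[
x^+-LBu^+\leq(1-\eta\Gamma_{rr})(x-LBu)+\iota.
\]
Since $0\leq\eta\Gamma_{rr}\leq1$, this implies $x\leq x^{(t_0)}+\sum\iota+LBu$.

Apply this to \eqref{eq:off} with $B=L\eps$. In Stage II we have $(R\sigma_0)^q\leq\zeta^2\leq L\eps u^q$, so we may take $\iota=0$. In Stage I we take $\iota=\eta L(R\sigma_0)^q$, and these terms sum to at most $LR^q\sigma_0/U\leq\sigma_0$. Therefore
\[
\sn{w_r^\off}\leq(R+1)\sigma_0+L\eps u\leq2R\sigma_0+\zeta u.
\]
For $\chi=1$, the same comparison applied to \eqref{eq:omega} gives $\|\omega_r\|_\infty\leq\sigma_0/\zeta+Lu\leq\sigma_0/\zeta+Su$. This proves parts (b) and (c), and closes the induction.

\subsection{Proofs of Theorems~\ref{thm:greedy} and~\ref{thm:main} and Corollary~\ref{cor:noise}}

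\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
On the event of Lemma~\ref{lem:event}, the hypothesis holds up to time $T$. Each entering pair has the smallest clock among the open pairs. By \eqref{eq:entry} and (E6), that clock is at most $H-\delta$. A pair that is still open at time $T$ has clock above $H-\delta$ by \eqref{eq:alive}, and hence above $H$ by (E6). So $\calM_T$ is the greedy matching with horizon $H$.

Every entry time satisfies $\bar\eta t_0\leq H-4\delta/5$. Since $L/U+\bar\eta\leq\delta/5$, every pair of $\calM_T$ has settled by time $T$. Thus $\sn{w_r^{(T)}-w_r^*}\leq2R\zeta$ for all $r$, which gives (a). If $\chi=1$, Lemma~\ref{lem:inner} gives
\[
\|w_r^{(T)}-w_r^*\|\leq2\sqrt KR\zeta+LS\eps\leq k^C\eps_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Except with probability $MKe^{-(\ln k)^2/2}$, all $g_{rj}^{(0)}$ are at least $-\ln k$. For a weak strength $z$ and large $k$, we have $z\ln k\leq\nu$. Therefore $\E(-z\ln k+\nu Z)_+^q\geq\nu^q\Pr(Z\geq2)$. Keeping only weak patches in \eqref{eq:clock}, and using $(q+1)\kappa\geq1$, we get
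\[
f_j(-\ln k)\geq\Omega(\mu k^{-1.01}\nu^q).
\]
Keeping only major patches gives $f_j(g)\geq\Omega(g^q/k)$ for $g\geq1$, so $\tau_j(1)=O(k)$. Hence every clock is at most
\[
\frac{1+\ln k}{f_j(-\ln k)}+\tau_j(1)=O\big(k^{c+1.01+0.005q}\ln k\big)<k^b.
\]
The greedy procedure therefore scans all pairs. Since $M\geq K$, it covers every feature. Now apply Theorem~\ref{thm:greedy} with $a+1$ in place of $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Suppose the greedy procedure accepts at least $K-1$ pairs, and condition on the first $K-1$ of them and their clocks. One pair $(r,j)$ is left. It was open throughout, so the only constraint on its clock is that it exceeds the last accepted one. Thus $g_{rj}^{(0)}$ is a standard Gaussian conditioned to lie below a threshold, and it is negative with probability at least $1/2$.

So with probability at least $1/2$, either fewer than $K-1$ pairs are accepted or the leftover pair has $g_{rj}^{(0)}<0$. On the event in the proof of Theorem~\ref{thm:main}, all $K$ pairs are accepted, which gives the first claim. If $\nu=0$, a negative correlation has an infinite clock. In either alternative some feature is then unmatched, and Theorem~\ref{thm:greedy} gives the second claim.
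\end{proof}

\section{Test Performance on Downstream Classification}\label{app:down}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
Fix an encoder that satisfies Theorem~\ref{thm:main}(b). Except with probability $e^{-\Omega(k^2)}$, all patches of the labeled samples and of the test sample satisfy (E1). Let $z^{j}(X)$ be the strength of $v_j$ in $X$, or zero if $v_j$ is absent, and put $h_j^*(X)=C_p\phi(\Lambda_jz^{j}(X))$. This is zero for an absent feature. For a present one, it equals $\sqrt\theta\,C_pz^{j}(X)+o(1)=O(1)$.

We have $h_r(X)=h_j^*(X)+O(Pk^{-C})$ for $(r,j)\in\calM$, and $h_r(X)=O(Pk^{-C})$ for unmatched $r$. Since $C\geq2c+2$, any two of these samples satisfy
\[
\ip{h(X)}{h(X')}=\sum_jh_j^*(X)h_j^*(X')+O(k^{-2}).
\]
The head starts at zero, so the first step leaves the kernels unchanged. It sets $\mathbf u_i=\frac{\eta_2}{N_2}\sum_n(\mathbf 1\{y_n=i\}-1/k)h(X_n)$. Up to a term that does not depend on $i$,
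\begin{equation}\label{eq:score}
\frac k{\eta_2}F_i(X)=\sum_jB_{ij}h_j^*(X)+O(1/k),\qquad B_{ij}=\frac k{N_2}\sum_n\mathbf 1\{y_n=i\}h_j^*(X_n).
\end{equation}
If class $i$ owns $v_j$, then $\E B_{ij}=\bar B+o(1)$, where $\bar B=\sqrt\theta(1-\mu/2)\E[C_pz\mid\text{major}]\geq\sqrt\theta/2$. Otherwise $\E B_{ij}=O(\bar s/k)$.

Let $\ell=\bar s+\ln^2k$. Each $B_{ij}$ is an average of $N_2\geq k\ell^5$ independent terms, each of size $O(k)$ and variance $O(k)$. By Bernstein's inequality and a union bound, $|B_{ij}-\E B_{ij}|\leq\ell^{-2}$ for all $i,j$, except with probability $e^{-\Omega(\ell)}$. By a Chernoff bound, the test sample has at most $12\ell$ minor features, except with probability $e^{-\Omega(\ell)}$.

On these events, the features that class $i$ does not own contribute $O(\ell)(\ell^{-2}+\bar s/k)=o(1)$ to \eqref{eq:score}. The true class has a major feature, so its score is at least $\bar B\sqrt\theta-o(1)$. Any other class has at most two minor features, so its score is at most $0.8\bar B\sqrt\theta+o(1)$. The difference is $\Omega(1)$.
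\end{proof}

\section{Lower Bound for the Teacher-Student Framework}\label{app:ts}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
The $r$-th term of the loss involves only $w_r$ and its own teacher kernel. For a fixed dataset, $w_r^{(T)}$ is therefore the same function of $w_r^{(0)}$ for every $r$, and the trained kernels are i.i.d. Let $p_j$ be the probability that a kernel prefers $v_j$, so that $\sum_jp_j\leq1$. By convexity, the expected number of features that no kernel prefers is
\[
\sum_j(1-p_j)^M\geq K(1-1/K)^M=E_M.
\]
Let $m_j$ be the number of kernels that prefer $v_j$. These are multinomial counts, so they are negatively associated. In particular, $\Pr(m_j\geq1\text{ for all }j)\leq\prod_j\Pr(m_j\geq1)$ \citep{jp}. The product equals $\prod_j(1-(1-p_j)^M)$, which is at most $e^{-E_M}$.
\end{proof}

\end{document}
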